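\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\col}{\mathrm{col}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\dig}{\mathrm{dig}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\begin{document}

\title{Sampling Consistent Disturbances Can Be as Hard as Learning with Errors: A Computational--Statistical Gap in Data-driven Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
If the disturbance density of an unknown linear system is known, a controller can be designed from random samples of the disturbance sequences that are consistent with the data. We show that one such sample can achieve what no polynomial-time method can, even with adaptive experiments. We consider fully observed systems with $n$ states, a random initial state, and explicit bounded-support densities that can be within one percent of a log-concave density. All lower bounds assume that learning with errors is hard for polynomial moduli. For a density with a periodic ripple of frequency $2^n$, consistent disturbances cannot be sampled in polynomial time. For the same density and a well-conditioned class of linear-quadratic problems, one sample yields regret $O(n^3)$ over exponentially long horizons, whereas every polynomial-time controller has worst-case regret $\Omega(\sqrt T)$ over polynomial horizons $T\ge n$. For a second density, which does not depend on $n$, an ill-conditioned family of systems is stabilized from one sample and polynomially many data. No polynomial-time method with polynomially bounded inputs stabilizes each of its members with probability above $1/2+o(1)$.
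\end{abstract}

\section{Introduction}
Data-driven predictive control (DPC) replaces the model of a linear system by a recorded trajectory \cite{coulson}. For a disturbed system, exact predictions need the disturbances that acted during the recording \cite{pan}, and these are seldom measured. Teutsch et al.\ \cite{source} proposed a remedy for disturbances with a known density on a polytope. They draw the missing data at random among the sequences that are consistent with the measurements, weighted by that density; see also \cite{adaptive}. To generate the samples, they suggest rejection sampling or Markov chains. A later scheme avoids this step by using a least-squares estimate \cite{subgauss}.

Behind this choice lies a basic question: can the information in a known disturbance density be used at a reasonable computational cost? In the familiar cases, it can. Set membership estimation exploits the edges of a uniform density to reduce the error from order $T^{-1/2}$ to nearly $T^{-1}$ \cite{li,zengrates}. For log-concave densities, the consistent disturbances have a log-concave law, for which polynomial-time samplers are available \cite{lovasz}. The known lower bounds for learning to control linear systems are statistical \cite{simfoster,cassel,tsiamis,zenghard,he}: the data do not contain enough information, however they are processed. Classical complexity results in control concern worst-case instances of analysis and design problems \cite{blondel}. To the best of our knowledge, it has not been shown that a fully observed linear system can be easy to control from few data and yet hard for every efficient method.

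In this work, we prove that this happens if learning with errors (LWE) \cite{regev}, the standard problem of lattice cryptography, is hard. The main example is the density
\begin{equation}\label{eq:example}
\cos^2(\pi s/2)\,\big(1+0.01\cos(2\pi qs)\big),\qquad |s|\le1,
\end{equation}
with a large integer $q$. Its ripple acts as a fine ruler, which lets a consistent sample locate the system to within $1/q$. A small unknown perturbation of the system matrix, however, turns the phase of the ripple into an LWE encryption, with the preceding state supplying the randomness. An efficient method then cannot tell that the ripple is there. The contributions are as follows, with a random initial state throughout:
\begin{itemize}
\item[C1:] For \eqref{eq:example} with $q\ge n$ and a contractive system with $n$ states, $O(n\log q)$ data suffice for one consistent sample to determine every system parameter to within $1/q$ (Theorem~\ref{th:sample}).
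\item[C2:] We simulate such a system from LWE samples, in closed loop and around an arbitrary nominal model (Algorithm~\ref{alg:sim}, Theorem~\ref{th:reduction}). For bounded states, the simulation is accurate for $q^2/\poly(n)$ steps.
\item[C3:] Under the LWE assumption, we show that consistent disturbances cannot be sampled efficiently. We also separate sampling from \emph{all} efficient methods in constraint tightening with bounded inputs (Theorem~\ref{th:tight}), in linear-quadratic regret (Theorem~\ref{th:regret}), and in the stabilization of an ill-conditioned family from experiments with polynomially bounded inputs (Theorem~\ref{th:stab}). The last result uses one density for all $n$.
\end{itemize}

The idea of hiding LWE samples in a periodic modulation comes from continuous LWE \cite{clwe,gupte} and its application to periodic neurons \cite{song}. Computational barriers are also known for regression with oblivious contamination \cite{diakonikolas}, for posterior sampling with complicated priors \cite{gupta}, and for reinforcement learning with linear value functions \cite{kane}. The obstacle in our setting is that the regressors are not independent draws. They are earlier outputs of the system, steered by the very algorithm that is to be deceived.

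\subsubsection*{Organization}
Section~\ref{sec:setup} states the problem. Section~\ref{sec:samples} analyzes consistent samples, Section~\ref{sec:reduction} gives the reduction, and Section~\ref{sec:control} derives the consequences for control. Section~\ref{sec:conclusion} concludes. Longer proofs are in the appendices.

\subsubsection*{Notation}
We write $[x]_i$ for the $i$-th entry of $x$, $e_i$ for the $i$-th unit vector, and $\col(\cdot)$ for stacking. The Euclidean and spectral norms are $\norm{\cdot}$, and $\norm{\cdot}_\infty$ is the largest absolute entry of a vector or matrix. We identify $\Z_Q$ with $\{0,\dots,Q-1\}$. The total variation distance is $\TV$ and the Hellinger distance is $H(f,f')=\norm{\sqrt f-\sqrt{f'}}_{L^2}$, so that $\TV\le H$. Asymptotic notation refers to $n\to\infty$. The constants $c,C>0$ do not depend on $n$, $q$, or $T$, and may change between occurrences.

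\section{Problem Setup \& Preliminaries}\label{sec:setup}
This section introduces the system class, the distribution of consistent disturbance data, and the hardness assumption.

\subsection{Problem Setup}
We consider the system
\begin{equation}\label{eq:system}
x_{k+1}=Ax_k+Bu_k+d_k=\theta z_k+d_k,
\end{equation}
with measured state $x_k\in\R^n$, input $u_k\in\R^m$, $1\le m\le n$, regressor $z_k=\col(x_k,u_k)$, and unknown $\theta=[A~B]$. This is the class of \cite{source} with lag one and no feedthrough.

\begin{assumption}[Disturbance and initial state]\label{as:noise}
All entries of $d_0,d_1,\dots$ are independent and have a known, continuous, even density $f$ that vanishes outside $[-1,1]$. The state $x_0$ is independent of them and uniform on $[-1,1]^n$.
\end{assumption}

We call the pair $(\theta,f)$ a \emph{plant}. The next definition covers identification methods, offline designs, and adaptive controllers alike.

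\begin{definition}[Experiment]
An \emph{experiment of length $T$} is a randomized procedure that alternately observes $x_k$ and chooses $u_k$, for at most $T$ steps, and then returns an output. Its \emph{transcript} consists of the states, the inputs, and the output. It has \emph{range} $X\ge1$ if it never applies an input at a state with $\norm{x_k}_\infty>X$. A sequence of experiments indexed by $n$ is \emph{efficient} if it is implemented by randomized circuits of size $\poly(n)$.
\end{definition}

An efficient experiment has polynomial length and reads polynomially many binary digits of each measurement. Every polynomial-time algorithm is efficient in this sense. In the \emph{random-input experiment}, the $u_k$ are independent and uniform on $[-1,1]^m$.

\subsection{Consistent Disturbance Data}
A sequence $\hat d_0,\dots,\hat d_{T-1}$ is \emph{consistent} with the data if $\hat d_k=x_{k+1}-\hat\theta z_k$ for some $\hat\theta$ and all $k$. If the regressors span $\R^{n+m}$, this is an affine bijection between consistent sequences and models \cite[Props.~1 and 2]{source}. The scheme of \cite{source} samples from the product density restricted to the consistent sequences. In terms of the model, this is the distribution
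\begin{equation}\label{eq:Pi}
\Pi(\mathrm d\hat\theta)\propto\prod_{k=0}^{T-1}\prod_{i=1}^n f\big([x_{k+1}-\hat\theta z_k]_i\big)\,\mathrm d\hat\theta .
\end{equation}
We call a draw $\hat\theta$ from $\Pi$ a \emph{consistent sample}.

\begin{problem}
Can consistent samples be generated efficiently? If not, can some other efficient experiment achieve the same control performance?
\end{problem}

\subsection{Learning with Errors}
Let $N=\lfloor n/2\rfloor$, and let $\chi$ be the distribution on the integers $|j|\le N$ with weights proportional to $\exp(-\pi j^2/(9N))$. A \emph{random key} is a matrix $S\in\Z^{n\times N}$ with independent entries from $\chi$. \emph{LWE pairs} with modulus $Q$ are
\begin{equation}\label{eq:lwe}
(a_k,b_k),\qquad b_k=Sa_k+w_k \bmod Q,
\end{equation}
where $a_k$ is uniform on $\Z_Q^N$, the entries of $w_k\in\Z^n$ are drawn from $\chi$, and all draws are independent.

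\begin{assumption}[Hardness of LWE]\label{as:lwe}
Let $Q=Q(n)$ be any power of two with $N\le Q\le\poly(n)$. Circuits of polynomial size distinguish polynomially many LWE pairs with a common random key from independent uniform elements of $\Z_Q^N\times\Z_Q^n$ with advantage at most $o(1)$.
\end{assumption}

Assumption~\ref{as:lwe} follows from the usual decisional LWE assumption with short secrets, by replacing the $n$ rows one at a time. That assumption is supported by quantum reductions from approximating worst-case lattice problems within polynomial factors \cite{regev,acps,prs}.

\section{Accuracy of Consistent Samples}\label{sec:samples}
We first define the densities of interest and then show that a consistent sample makes use of their fine structure.

\subsection{Rippled Densities}
Throughout, $M$, $Q$, and $q$ are powers of two.

\begin{definition}[Rippled density]\label{def:ripple}
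An \emph{envelope of resolution $M$} is an even density $g\le2$ supported in $[-1,1]$ such that $\sqrt g$ is $\Lambda$-Lipschitz on $\R$ and
\begin{equation}\label{eq:partition}
\textstyle\sum_{l\in\Z}g(s+l/M)=M\quad\text{for all }s.
\end{equation}
A \emph{pattern} is an even, $1$-periodic function $p\ge0$ with mean one such that $\sqrt p$ is $\lambda$-Lipschitz. For $q\ge M$, the \emph{rippled density} is $f(s)=g(s)p(qs)$. We require that $g$ and $p$ can be evaluated to $L$ digits in time polynomial in $L$ and $\log q$.
\end{definition}

The log-concave density $g_0(s)=\cos^2(\pi s/2)$, $|s|\le1$, is an envelope with $M=1$ and $\Lambda=\pi/2$. We fix any pattern with $\int_0^1p(t)\cos(2\pi t)\,\mathrm dt>0$ and write
\begin{equation}\label{eq:fq}
f_q(s)=g_0(s)\,p(qs),\qquad n\le q=q(n)\le2^{\poly(n)}.
\end{equation}
Constants may depend on $p$. One example is \eqref{eq:example}. A pattern concentrated near the integers describes a quantized disturbance with step $1/q$ and a small analog jitter.

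To treat the position of the envelope and the phase of the ripple separately, define
\begin{align*}
h_{\mu,\psi}(x)&=g(x-\mu)\,p(qx-\psi),\\
\dig(x)&=\lfloor QMx\rfloor\bmod Q .
\end{align*}
Then $f(x-\mu)=h_{\mu,q\mu}(x)$, and $\psi$ matters only modulo one. We apply the \emph{digit} map $\dig$ to vectors entry by entry.

\begin{lemma}[Digit and phase]\label{lem:kernel}
For $q\ge M$, each $h_{\mu,\psi}$ is a density, and the following hold.
\begin{itemize}
\item[(a)] If $q\ge MQ$ and $x\sim h_{\mu,\psi}$, then $\dig(x)$ is uniform on $\Z_Q$.
\item[(b)] $\int_0^1h_{\mu,\psi}(x)\,\mathrm d\psi=g(x-\mu)$.
\item[(c)] $H(g(\cdot-\mu),g(\cdot-\mu'))\le2\Lambda|\mu-\mu'|$, and
\[
H(h_{\mu,\psi},h_{\mu',\psi'})\le2(1+\lambda)\Lambda|\mu-\mu'|+\lambda|\psi-\psi'|.
\]
\end{itemize}
\end{lemma}
\begin{proof}
By \eqref{eq:partition}, every bounded $1/M$-periodic function $F$ satisfies
\begin{equation}\label{eq:periodic}
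\int_\R g(x-\mu)F(x)\,\mathrm dx=M\int_0^{1/M}F(x)\,\mathrm dx .
\end{equation}
The choice $F(x)=p(qx-\psi)$ shows that $h_{\mu,\psi}$ has integral one. Within $[0,1/M)$, each digit value occupies an interval of length $1/(QM)$, which is a whole number of periods of this $F$. This gives (a). Claim (b) holds because $p$ has mean one.

The functions $\sqrt{g(\cdot-\mu)}$ and $\sqrt{g(\cdot-\mu')}$ differ by at most $\Lambda|\mu-\mu'|$, and only on a set of measure at most four. This is the first bound in (c). For the second, change $\mu$ using $\sqrt p\le1+\lambda$, and then change $\psi$ using $\int g=1$.
\end{proof}

We also need a standard comparison of sequential experiments.

\begin{lemma}[Comparison of transcripts]\label{lem:chain}
Run one experiment on two sources of states with the same law of $x_0$. Let $\TV_k$ and $H_k$ be the distances between the two conditional laws of $x_{k+1}$ given the history, set to zero once the experiment has stopped. The total variation distance between the transcripts is at most $\E\sum_k\TV_k$, with the expectation under either source. It is at most $\eta$ if $\sum_kH_k^2\le\eta^2$ on every history.
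\end{lemma}
\begin{proof}
For the first claim, couple the sources maximally at each step until they differ. For the second, assume $\eta<1$. If a budget $b$ remains for $\sum H_k^2$, the affinity $\int\sqrt{\mathrm dP\,\mathrm dP'}$ of the remaining steps is at least $1-b/2$. This follows by backward induction from
\[
(1-H_k^2/2)\big(1-(b-H_k^2)/2\big)\ge1-b/2 .
\]
Hence the transcripts have Hellinger distance at most $\eta$.
\end{proof}
The same argument shows that $H^2$ is subadditive over independent entries.

\subsection{Error of One Sample}
\begin{theorem}[Accuracy of a consistent sample]\label{th:sample}
Let $f$ satisfy Assumption~\ref{as:noise}, with $f\le\bar f$ for some $\bar f\ge1$ and $\rho:=\int f(s)\cos(2\pi qs)\,\mathrm ds>0$. Run the random-input experiment on $(\theta,f)$, and suppose that $\norm{z_k}_1\le Z$ almost surely for $k<T$. Let $\delta,r\in(0,1)$ satisfy
\begin{equation}\label{eq:r}
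\TV\big(f,f(\cdot-s)\big)\le\delta/(8nT)\quad\text{for }|s|\le rZ .
\end{equation}
There is an absolute constant $C$ such that, if
\begin{equation}\label{eq:T}
T\ge C\bar f^4\rho^{-2}(n+m)\log\frac{8\bar fn}{r\delta},
\end{equation}
then a consistent sample satisfies $\norm{\hat\theta-\theta}_\infty<1/(3q)$ with probability at least $1-\delta$ over the data and the draw.
\end{theorem}
\begin{proof}
The true residuals correlate with the ripple. Under any distant model, this correlation is exponentially unlikely. See Appendix~\ref{app:sample}.
\end{proof}

For $f_q$, both $\bar f$ and, by \eqref{eq:periodic}, $\rho$ depend only on $p$. Lemma~\ref{lem:kernel}(c) gives $\TV(f_q,f_q(\cdot-s))\le Cq|s|$. Theorem~\ref{th:sample} therefore applies as soon as
\begin{equation}\label{eq:Tq}
T\ge Cn\log(nqTZ/\delta).
\end{equation}

\section{Closed-loop Simulation from LWE Pairs}\label{sec:reduction}
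In this section, we show that a small random perturbation of $A$ hides the ripple. Let $x'$ denote the last $N$ entries of $x$. For a nominal model $\theta=[A~B]$ and a key $S$, define the \emph{keyed model}
\begin{equation}\label{eq:keyed}
\theta_S=\big[\,A+(M/q)\,[\,0~~S\,]\quad B\,\big].
\end{equation}
Since the entries of $S$ are at most $n$ in absolute value, $\norm{\theta_S-\theta}\le n^2M/q$.

The key shifts the envelope by only $(M/q)Sx_k'$, but it shifts the phase by $MSx_k'$. Modulo one, the latter is close to $S\,\dig(x_k')/Q$, which an LWE pair supplies if $a_k=\dig(x_k')$. The simulator cannot choose $a_k$. By Lemma~\ref{lem:kernel}(a), however, the digit of the next state is uniform whatever the controller does, so the simulator can choose the state to fit $a_k$.

\begin{algorithm}[h]
\caption{Simulation of a plant from pairs $(a_k,b_k)_{k=0}^T$}\label{alg:sim}
\begin{algorithmic}[1]
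\STATE Draw $x_0$ uniformly from $[-1,1]^n$, conditioned on $\dig(x_0')=a_0$.
\FOR{$k=0,1,\dots$ until the experiment stops}
\STATE Pass $x_k$ to the experiment and receive $u_k$.
\STATE Draw $\nu_k$ uniformly from $[0,1)^n$.
\STATE Set $\mu_k=\theta z_k$ and $\psi_k=q\mu_k+(b_k+\nu_k)/Q$.
\STATE Draw the entries $[x_{k+1}]_i$ independently from $h_{[\mu_k]_i,[\psi_k]_i}$, conditioned on $\dig(x_{k+1}')=a_{k+1}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Reduction]\label{th:reduction}
Let $f$ be a rippled density with envelope $g$ and $q\ge MQ$. Run any experiment of length $T$ and range $X$ on Algorithm~\ref{alg:sim}, with any nominal model $\theta$.
\begin{itemize}
\item[(a)] If the pairs are uniform, the transcript has exactly the same law as on the plant $(\theta,g)$.
\item[(b)] If they are LWE pairs, then for every value of the key, the transcript is within total variation distance
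\begin{equation}\label{eq:error}
Cn^{5/2}\sqrt T\left(\frac1Q+\frac{\Lambda MX}{q}\right)
\end{equation}
of the transcript on the plant $(\theta_S,f)$. Here $C$ depends only on $\lambda$.
\end{itemize}
Suppose that $\lambda$ is bounded, the experiment is efficient, and $Q$, $\log q$, $\log\Lambda$, and the bit length of $\theta$ are at most $\poly(n)$. Then Algorithm~\ref{alg:sim} can be implemented efficiently with an additional error of $2^{-n}$.
\end{theorem}
\begin{proof}
In both cases, $a_{k+1}$ is uniform and independent of the history, of $b_k$, and of $\nu_k$. By Lemma~\ref{lem:kernel}(a), averaging over $a_{k+1}$ removes the conditioning in line~6. Hence, given the history, $b_k$, and $\nu_k$, the entries of $x_{k+1}$ are independent with densities $h_{[\mu_k]_i,[\psi_k]_i}$. For the same reason, $x_0$ is uniform on $[-1,1]^n$.

(a) The vector $b_k$ is not used before step $k$. Thus $\psi_k$ is uniform modulo one given the history, and Lemma~\ref{lem:kernel}(b) yields the claim.

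(b) Fix $S$ and all $w_k$ and $\nu_k$. On the plant $(\theta_S,f)$, the entries of $x_{k+1}$ have densities $h$ with parameters
\[
\tilde\mu_k=\mu_k+(M/q)Sx_k',\qquad\tilde\psi_k=q\tilde\mu_k=q\mu_k+MSx_k'.
\]
On any history, write $QMx_k'=Qj_k+\dig(x_k')+\varphi_k$ with $j_k\in\Z^N$ and $\varphi_k\in[0,1)^N$. In the simulation, $\dig(x_k')=a_k$. Since $Sj_k$ is an integer vector, \eqref{eq:lwe} gives
\[
\tilde\psi_k-\psi_k\equiv(S\varphi_k-w_k-\nu_k)/Q\pmod1 .
\]
Every entry on the right is at most $2n^2/Q$ in absolute value. Moreover, $\norm{\tilde\mu_k-\mu_k}_\infty\le n^2MX/q$ whenever an input is applied. By Lemma~\ref{lem:kernel}(c), summed over the $n$ entries,
\[
H_k^2\le Cn^5\,(1/Q+\Lambda MX/q)^2 .
\]
Lemma~\ref{lem:chain} now gives \eqref{eq:error}. The implementation is described in Appendix~\ref{app:precision}.
\end{proof}

\begin{corollary}[The ripple is invisible]\label{cor:invisible}
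Let Assumption~\ref{as:lwe} hold, and let $\theta$ be rational with polynomial bit length. Consider an efficient experiment with output in $\{0,1\}$, length $T$, and range $X$, where $n^{5/2}X\sqrt T=o(q)$. Its probabilities of returning $1$ on $(\theta_S,f_q)$ with a random key and on $(\theta,g_0)$ differ by $o(1)$.
\end{corollary}
\begin{proof}
Let $Q$ be the smaller of $q$ and the least power of two above $n^3T$. Then $Q$ is polynomially bounded, and \eqref{eq:error} with $M=1$ is $o(1)$. A difference that does not tend to zero would make the experiment, run on Algorithm~\ref{alg:sim}, a distinguisher that violates Assumption~\ref{as:lwe}.
\end{proof}

The modulus $Q$ stays polynomial even if the frequency $q$ is exponential. Corollary~\ref{cor:invisible} lets us turn statistical lower bounds for $g_0$ into computational lower bounds for $f_q$.

\section{Consequences for Data-driven Control}\label{sec:control}
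We now compare one consistent sample with arbitrary efficient experiments on three tasks.

\subsection{Sampling and Constraint Tightening}
Fix a risk level $\varepsilon\in(0,1)$, and let $y(\theta)$ be the smallest $y$ for which
\[
\Pr\big[\,[x_{k+1}]_1\le y\mid x_k=0,\ u_k=e_1\big]\ge1-\varepsilon .
\]
It equals $B_{11}$ plus a known quantile of $f$. To enforce this chance constraint from data, one needs a bound $\hat y\ge y(\theta)$. The difference $\hat y-y(\theta)$ is the unnecessary tightening.

\begin{theorem}[Sampling and tightening]\label{th:tight}
Let Assumption~\ref{as:lwe} hold and $f=f_q$. Let $\theta$ be any rational model of polynomial bit length with $\norm A\le\bar a<1$ and $\norm B\le\bar b$, for constants $\bar a,\bar b$. Let $Cn\log q\le T\le\poly(n)$ and $T=o(q^2/n^6)$. Consider experiments of length $T$ with inputs in $[-1,1]^m$.
\begin{itemize}
\item[(a)] On $(\theta_S,f_q)$ with a random key, a consistent sample from the random-input experiment satisfies $\norm{\hat\theta-\theta_S}_\infty<1/(3q)$ with probability at least $1-1/n$. An efficient experiment returns a model with error below $1/(2q)$ with probability $o(1)$.
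\item[(b)] Suppose that an efficient experiment returns $\hat y\ge y(\theta')$ with probability at least $0.9$ on every model $\theta'$ with $\norm{\theta'-\theta}\le T^{-1/2}$. Then, for large $n$, there is a keyed model $\theta_S$ on which
\[
\hat y-y(\theta_S)\ge1/(80\sqrt T)
\]
with probability at least $0.8$. In contrast, on every keyed model, $\hat y=y(\hat\theta)+1/(3q)$ satisfies $0\le\hat y-y(\theta_S)<1/q$ with probability at least $1-1/n$.
\end{itemize}
\end{theorem}
\begin{proof}
Since $n^2/q\to0$, the states of all nominal and keyed models used below satisfy $\norm{x_k}\le C\sqrt n$. We may thus give each experiment the range $X=C\sqrt n$ by adding a stopping rule that these plants never trigger. Then $n^{5/2}X\sqrt T=o(q)$. The claims about consistent samples follow from \eqref{eq:Tq} with $Z=Cn$ and $\delta=1/n$.

(a) Run the experiment on Algorithm~\ref{alg:sim}, with $Q$ as in Corollary~\ref{cor:invisible}. From its output $[\hat A~\hat B]$, obtain $\hat S$ by rounding the last $N$ columns of $q(\hat A-A)$. Accept if one further pair $(a,b)$ satisfies $b-\hat Sa\in[-n,n]^n$ modulo $Q$. Uniform pairs are accepted with probability at most $(2n+1)/Q=o(1)$. An error below $1/(2q)$ gives $\hat S=S$. So, by Theorem~\ref{th:reduction}(b), LWE pairs are accepted with at least the success probability of the experiment minus $o(1)$. Assumption~\ref{as:lwe} gives the claim.

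(b) Let $\theta^+$ be $\theta$ with $B_{11}$ increased by $\eta=1/(40\lceil\sqrt T\rceil)$, and consider the event $\hat y\ge y(\theta)+\eta$. Keys do not change $y$, and $n^2/q=o(T^{-1/2})$. The event therefore has probability at least $0.9$ on every $(\theta^+_S,f_q)$. By Lemmas~\ref{lem:kernel}(c) and~\ref{lem:chain}, the transcripts on $(\theta^+,g_0)$ and $(\theta,g_0)$ are within distance $\pi\eta\sqrt T<0.08$. Two applications of Corollary~\ref{cor:invisible} show that the event has probability at least $0.82-o(1)$ on $(\theta_S,f_q)$, on average over the key and hence for some key.
\end{proof}

Part (a) rules out even crude approximate sampling. If all models are rounded to multiples of $1/(8q)$, the output law of any efficient algorithm is at expected total variation distance $1-o(1)$ from $\Pi$. This includes rejection sampling and Markov chains run for polynomial time, and it holds on typical data.

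\begin{remark}
Least squares has error $\poly(n)/\sqrt T$, up to logarithms, in the random-input experiment \cite{simchowitz}. It thus matches the rate in (b), and it recovers the key once $T$ exceeds $q^2\poly(n)$. The exponent $2$ in the condition on $T$ cannot be improved.
\end{remark}

\subsection{Regret in Linear-Quadratic Control}
Let $m=n$, and consider the well-conditioned class
\[
\Theta=\{[A~B]:\ \norm A\le1/2,\ \norm{B-I}\le1/2\}
\]
with stage cost $\norm{x_k}^2+\norm{u_k}^2$. Let $P_\theta$ be the solution of the Riccati equation and $K_\theta$ the optimal gain. The regret is the expected cost over $T$ steps, with terminal weight $P_\theta$, minus its minimum for known $\theta$. Completing the square gives
\begin{equation}\label{eq:regret}
\mathrm{Reg}_T(\theta)=\E\sum_{k<T}\norm{(I+B^\top P_\theta B)^{1/2}(u_k-K_\theta x_k)}^2 .
\end{equation}

\begin{theorem}[Regret]\label{th:regret}
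Let $f=f_q$, where $q$ grows faster than every polynomial in $n$.
\begin{itemize}
\item[(a)] Apply random inputs for $\lceil Cn\log q\rceil$ steps, draw one consistent sample, project it onto $\Theta$, and use the optimal gain of the resulting model. For all $T\le q^2/n$,
\[
\sup_{\theta\in\Theta}\mathrm{Reg}_T(\theta)\le Cn^2\log q .
\]
\item[(b)] Under Assumption~\ref{as:lwe}, for every efficient controller with horizon $n\le T\le\poly(n)$ and all large $n$,
\[
\sup_{\theta\in\Theta}\mathrm{Reg}_T(\theta)\ge c\sqrt T .
\]
\end{itemize}
The constants depend only on the pattern $p$.
\end{theorem}
\begin{proof}
Part (a) follows from Theorem~\ref{th:sample}. Part (b) combines Corollary~\ref{cor:invisible} with a two-model argument in the style of \cite{simfoster,cassel}. See Appendix~\ref{app:regret}.
\end{proof}

For $q=2^n$, the regret in (a) is $O(n^3)$. The ratio between (b) and (a) then exceeds any given power of $n$ for a suitable polynomial horizon.

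\subsection{Stabilization under One Fixed Density}
So far, the density has changed with $n$. To remove this dependence, we superpose ripples in a Riesz product. Let $q_j=2^{4^j}$ and $\alpha_j=16^{-j-1}$, and define
\begin{equation}\label{eq:riesz}
g_j(s)=g_0(s)\prod_{i=1}^j\big(1+\alpha_i\cos(2\pi q_is)\big),\quad f_*=\lim_{j\to\infty}g_j .
\end{equation}
The density $f_*$ is continuous, even, and within one percent of $g_0$.

The systems are built on a chain with an integrator, following the construction of Zeng et al.\ \cite{zenghard}. For $\ell=n-N\ge2$, let
\[
A_{\mathrm c}=e_1e_1^\top+\tfrac12\textstyle\sum_{i<\ell}e_ie_{i+1}^\top\in\R^{\ell\times\ell},
\]
$B_+=e_\ell/2$, and $B_-=e_\ell/2-2^{1-\ell}e_1$. Let $\mathcal P$ consist of the single-input models
\[
A=\begin{bmatrix}A_{\mathrm c}&E_1\\0&E_2\end{bmatrix},\quad B=\begin{bmatrix}B_\pm\\0\end{bmatrix},\quad\norm{\col(E_1,E_2)}\le\tfrac12 .
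\]
A gain $K$ is \emph{stabilizing} if $A+BK$ is Schur stable. Such a gain is one of the ingredients required by the DPC design in \cite[Asm.~4]{source}.

\begin{theorem}[Stabilization]\label{th:stab}
Let $f=f_*$.
\begin{itemize}
\item[(a)] For every model in $\mathcal P$, one consistent sample from a random-input experiment of length $O(n^{12})$ yields, by a polynomial-time computation, a stabilizing gain with probability at least $1-1/n$.
\item[(b)] Under Assumption~\ref{as:lwe}, for every efficient experiment with inputs bounded by $\poly(n)$, there is a model in $\mathcal P$ on which it returns a stabilizing gain with probability at most $1/2+o(1)$.
\end{itemize}
\end{theorem}
\begin{proof}
Finding a stabilizing gain is equivalent to deciding between $B_+$ and $B_-$. A consistent sample does so by Theorem~\ref{th:sample}. For (b), we hide the fine ripples one at a time by Theorem~\ref{th:reduction}, with an independent key for each. See Appendix~\ref{app:stab}.
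\end{proof}

\begin{remark}
The family $\mathcal P$ is ill-conditioned: the input has an exponentially small influence on the integrator mode, and the gain in (a) is exponentially large. This is to be expected, since least squares suffices whenever an inverse-polynomial model error can be tolerated. Theorems~\ref{th:tight} and~\ref{th:regret} need no ill-conditioning.
\end{remark}

\section{Conclusion}\label{sec:conclusion}
Under the LWE assumption, the amount of data needed to control a fully observed linear system depends on the available computation. For the densities studied here, consistent disturbance samples are far more accurate than least squares, but they cannot be generated efficiently, and no other efficient method recovers their advantage. A known density on a polytope is therefore not enough to make sampling-based DPC tractable. Log-concavity makes the sampling step tractable, while being within one percent of it does not. The results concern densities with fine periodic structure and systems with many measured outputs. Whether a similar gap exists for a single output with a long lag remains open.

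\appendices

\section{Proof of Theorem~\ref{th:sample}}\label{app:sample}
We use the method of tests and prior mass from Bayesian asymptotics \cite{ghosal}. Let $D=n+m$, $\gamma=1/(100\bar f^2)$, $T'=\lfloor T/2\rfloor$, and $\beta=\exp(-T'\gamma^2\rho^2/8)$. By \eqref{eq:T}, we may assume $T-1\ge2D$.

\paragraph{A bound on characteristic functions}
Let $\omega$ have a density bounded by $\bar f$ on $[-1,1]$, and let $|t|\ge1/3$. For any $\psi$, the set of $s\in[-1,1]$ for which $ts-\psi$ is within $\tau=1/(20\bar f)$ of an integer has measure at most $2\tau(2|t|+1)/|t|\le10\tau$. Its probability is thus at most $1/2$. Outside this set, $\cos2\pi(ts-\psi)\le1-8\tau^2$. Choosing $\psi$ to cancel the phase gives
\begin{equation}\label{eq:char}
\big|\E\,e^{2\pi\mathrm it\omega}\big|\le1-4\tau^2=1-\gamma .
\end{equation}

\paragraph{The test}
Under $\Pi$, the rows of $\hat\theta$ are independent. Fix a row $i$. For a row vector $\Delta$, let $\Pr_\Delta$ be the law of the data under $\theta+e_i\Delta$, and let $\mathcal L(\Delta)$ be its likelihood ratio with respect to $\Pr_0$. The error in row $i$ of the sample has density proportional to $\mathcal L$. Put $s_k=[x_{k+1}-\theta z_k]_i$, and let $G$ be the event that $|s_k|\le1$ for all $k<T$ and
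\[
\textstyle\sum_{k<T,\ k\text{ odd}}\cos(2\pi qs_k)\ge(1-\gamma/2)\rho T'.
\]
Under $\Pr_0$, the $T'$ summands are independent with mean $\rho$. Hoeffding's inequality gives $\Pr_0[G]\ge1-\beta$.

Under $\Pr_\Delta$, we have $s_k=[d_k]_i+\Delta z_k$. For $k\ge1$ and given $z_0,\dots,z_{k-1}$, the vector $z_k$ is a known shift of $\col(d_{k-1},u_k)$. Its entries are independent, have densities bounded by $\bar f$, and are independent of $d_k$. Also, $\E\,e^{2\pi\mathrm iq[d_k]_i}=\rho$. If $\norm\Delta_\infty\ge1/(3q)$, then \eqref{eq:char}, applied to the largest entry of $q\Delta$, gives
\[
\E_\Delta[\cos(2\pi qs_k)\mid z_0,\dots,z_{k-1}]\le(1-\gamma)\rho .
\]
The earlier odd-indexed summands are functions of $z_0,\dots,z_{k-1}$. The Azuma--Hoeffding inequality thus yields $\Pr_\Delta[G]\le\beta$.

Moreover, $G$ forces $|\Delta z_k|\le2$ for $1\le k<T$. Therefore
\[
\textstyle\Pr_\Delta[G]\le(4\bar f/\norm\Delta_\infty)^{T-1}.
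\]
The integral of this bound over $\norm\Delta_\infty>8\bar f$ equals
\[
\frac{D}{T-1-D}(16\bar f)^D2^{-(T-1)}\le(16\bar f)^D\beta .
\]
Since $\E_0[1_G\mathcal L(\Delta)]\le\Pr_\Delta[G]$, the two bounds give
\begin{equation}\label{eq:numerator}
\E_0\Big[1_G\int_{\norm\Delta_\infty\ge1/(3q)}\mathcal L(\Delta)\,\mathrm d\Delta\Big]\le2(16\bar f)^D\beta .
\end{equation}

\paragraph{The normalizing constant}
By \eqref{eq:r} and Lemma~\ref{lem:chain}, $\TV(\Pr_0,\Pr_\Delta)\le\delta/(8n)$ for $\norm\Delta_\infty\le r$. The same bound holds for the uniform mixture of these laws. Let $F$ be the event that the density of the mixture is less than half that of $\Pr_0$. Then $\Pr_0[F]/2\le\delta/(8n)$. Outside $F$, we have $\int\mathcal L\ge(2r)^D/2$.

Together with \eqref{eq:numerator}, the probability that row $i$ of the sample has an error of at least $1/(3q)$ is at most
\[
\beta+\delta/(4n)+4(8\bar f/r)^D\beta .
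\]
By \eqref{eq:T}, this is at most $\delta/n$. A union bound over the rows completes the proof.\qed

\section{Finite-precision Implementation of Algorithm~\ref{alg:sim}}\label{app:precision}
Store $x_k$ and $\nu_k$ to $L$ binary digits, where $L$ exceeds both $\log_2(QM)$ and the number of digits that the experiment reads. The stored state then determines $\dig(x_k)$ and all that the experiment sees. Draw each entry by rejection sampling on the grid $2^{-L}\Z$, also rejecting a wrong digit where one is prescribed. Since $h_{\mu,\psi}\le2(1+\lambda)^2$ and its support has length at most two, each trial succeeds with probability at least $c/Q$. Polynomially many trials make the total failure probability smaller than $2^{-n-1}$.

The function $h_{\mu,\psi}(x)$ is Lipschitz in $(x,\mu,\psi)$, and $(\mu_k,\psi_k)$ is Lipschitz in $(x_k,\nu_k)$, with constants $2^{\poly(n)}$ that do not depend on $L$. Conditioning on a digit multiplies the density by $Q$ on a union of grid cells. If the exact and the implemented histories agree to $L$ digits, the laws of the next stored state thus differ by at most $2^{\poly(n)-L}$. A stepwise coupling with a sufficiently large polynomial $L$ gives a total error below $2^{-n}$.\qed

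\section{Proof of Theorem~\ref{th:regret}}\label{app:regret}
\paragraph{Properties of $\Theta$}
Comparison with the zero input gives $I\preceq P_\theta\preceq\frac43I$. With $Y=P_\theta^{1/2}B$, we have
\[
K_\theta=-(I+Y^\top Y)^{-1}Y^\top P_\theta^{1/2}A,
\]
so $\norm{K_\theta}\le\frac12\cdot\frac2{\sqrt3}\cdot\frac12<0.29$. Hence
\begin{equation}\label{eq:contract}
\norm{A+BK_{\theta'}}<0.94\quad\text{for all }\theta,\theta'\in\Theta .
\end{equation}
Let $F=A+BK_\theta$ and $J=\mathrm dA+\mathrm dB\,K_\theta$. Differentiating the Riccati equation gives
\begin{equation}\label{eq:dP}
\mathrm dP=F^\top\mathrm dP\,F+F^\top P_\theta J+J^\top P_\theta F .
\end{equation}
By \eqref{eq:contract} and the convexity of $\Theta$, the maps $P_\theta$ and $K_\theta$ are Lipschitz on $\Theta$ in the spectral norm, with absolute constants.

\paragraph{Proof of (a)}
By \eqref{eq:contract}, $\norm{x_k}\le C\sqrt n$ at all times, whatever sample is drawn. Every step therefore contributes at most $Cn$ to \eqref{eq:regret}. Apply \eqref{eq:Tq} to the initial phase, with $Z=Cn$ and $\delta=q^{-2}$. With probability at least $1-q^{-2}$, the sample is within $n/q$ of $\theta$ in the Frobenius norm, and so is its projection onto $\Theta$ in that norm. In this case, every later step contributes at most $Cn^3/q^2$. The regret is thus at most $C(n^2\log q+n^3T/q^2)$.

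\paragraph{Proof of (b)}
Let $\theta^s$ be the model
\begin{align*}
A&=\diag(5/13+s/5,0,\dots,0),\\
B&=\diag(12/13+s,1,\dots,1).
\end{align*}
Its optimal gain is $\diag(\kappa_s,0,\dots,0)$. At $s=0$, the first subsystem has Riccati solution $P=13/12$ and gain $\kappa_0=-1/5$. Along this curve, $J=0$ at $s=0$, so $\mathrm dP=0$ by \eqref{eq:dP}. Differentiating $\kappa=-B_{11}P(A_{11}+B_{11}\kappa)$ gives $\kappa_0'=-169/1500$. Thus $|\kappa_s-\kappa_0|\ge s/10$ for small $s>0$.

Let $\bar f=\max p$, and set
\begin{gather*}
\eta=1/\lceil T^{1/4}\rceil,\quad c_2=1/(3200\bar f^2),\quad c_0=c_2/400,\\
W_0=c_0\eta^2T\ge c_0\sqrt T/4 .
\end{gather*}
For large $n$, all keyed models $\theta^0_S$ and $\theta^\eta_S$ belong to $\Theta$. Suppose that the controller has regret at most $c_0\sqrt T/80$ on all of $\Theta$, for infinitely many $n$. Define
\[
W=\sum_{k<T}([u_k]_1-\kappa_0[x_k]_1)^2,\quad V=\sum_{k<T}\norm{u_k-Kx_k}^2,
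\]
where $K$ is the optimal gain of the plant in use. By \eqref{eq:regret}, $\E V$ is at most the regret.

Consider the efficient experiment that runs the controller, but aborts before applying $u_k$ if $\norm{x_k}_\infty>nT$ or if the partial sum of $W$, including index $k$, exceeds $W_0$. It \emph{accepts} if it never aborts. Checking these conditions to $n$ digits changes $\sqrt W$ by $o(1)$, which does not affect the estimates below. Corollary~\ref{cor:invisible} applies because $q$ is superpolynomial. Also, a key changes the optimal gain by $O(n^2/q)$. While the states are polynomially bounded, this changes $\sqrt V$ by $o(1)$.

On $(\theta^0_S,f_q)$, Markov's inequality gives $V\le W_0/2$ with probability at least $0.9$. In that case, \eqref{eq:contract} implies $\norm{x_k}\le C(\sqrt n+T^{1/4})$, and $\sqrt W\le\sqrt V+o(1)$. The experiment then accepts.

The models $\theta^0$ and $\theta^\eta$ predict next states that differ only in the first entry, by $\eta([u_k]_1-\kappa_0[x_k]_1)$. By Lemmas~\ref{lem:kernel}(c) and~\ref{lem:chain}, the transcripts on $(\theta^0,g_0)$ and $(\theta^\eta,g_0)$ are within distance $\pi\eta\sqrt{W_0}\le\pi\sqrt{c_0}<0.1$. Two applications of Corollary~\ref{cor:invisible} show that the experiment accepts on $(\theta^\eta_S,f_q)$, with a random key, with probability at least $0.8-o(1)$.

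Now let the controller run on this plant without aborting. Each $[x_k]_1$ has a density bounded by $\bar f$, so $|[x_k]_1|\le1/(40\bar f)$ has probability at most $1/20$. By Markov's inequality for the number of such $k$, we have $\sum_k[x_k]_1^2\ge c_2T$ with probability at least $0.9$. If this holds and the experiment would accept, the triangle inequality gives
\[
\sqrt V\ge\frac\eta{10}\sqrt{c_2T}-\sqrt{W_0}-o(1)=\sqrt{W_0}-o(1).
\]
This happens with probability at least $0.7-o(1)$. For some key, the regret is therefore at least $W_0/2\ge c_0\sqrt T/8$, a contradiction.\qed

\section{Proof of Theorem~\ref{th:stab}}\label{app:stab}
\paragraph{The density}
The sums $\sum_i\sigma_iq_i$ with finitely many nonzero $\sigma_i\in\{-1,0,1\}$ are distinct. The product in $g_{j-1}$ is therefore a trigonometric polynomial with constant term one and degree less than $M_j:=2q_{j-1}$. Since $g_0$ has resolution one, $g_{j-1}$ is an envelope of resolution $M_j$, with $\Lambda\le Cq_{j-1}$. Thus $g_j$ is a rippled density with envelope $g_{j-1}$, frequency $q_j=q_{j-1}^4$, and $\lambda\le1$. By \eqref{eq:periodic} for $g_0$, and by summing the tail of the $\alpha_i$,
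\begin{equation}\label{eq:fstar}
\int f_*(s)\cos(2\pi q_js)\,\mathrm ds=\frac{\alpha_j}2,\quad\TV(f_*,g_j)\le\frac C{16^{j}} .
\end{equation}

\paragraph{The models}
Let $v=\col(1,\frac12,\dots,2^{1-\ell})$. Then
\[
v^\top A_{\mathrm c}=v^\top,\quad A_{\mathrm c}^{\ell-1}=e_1v^\top,\quad v^\top B_\pm=\pm2^{-\ell}.
\]
Let $K_{\mathrm c}$ consist of the first $\ell$ entries of $K$. The closed loop is block triangular and $\norm{E_2}\le1/2$. So $K$ is stabilizing if and only if $F=A_{\mathrm c}+B_\pm K_{\mathrm c}$ is Schur stable.

For $K_{\mathrm c}=\mp2^\ell v^\top$, we have $v^\top F=0$. Hence $F^\ell=A_{\mathrm c}^{\ell-1}F=0$, and knowing the sign suffices for stabilization. Conversely, $I-A_{\mathrm c}$ is singular with adjugate $e_1v^\top$, so
\[
\det(I-F)=-[K]_1\,v^\top B_\pm .
\]
This determinant is positive if $F$ is Schur stable. A stabilizing gain thus has $[K]_1<0$ for $B_+$ and $[K]_1>0$ for $B_-$.

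Finally, $\norm{x_k'}\le2\sqrt n$ and $\norm{A_{\mathrm c}^k}\le\sqrt n$ for all $k$. Inputs bounded by $U\ge1$ therefore give $\norm{z_k}_1\le Cn^2UT$ for $k<T$, on all of $\mathcal P$.

\paragraph{Proof of (a)}
Let $\delta=1/n$ and $Z=Cn^2T$. By \eqref{eq:fstar} and Lemma~\ref{lem:kernel}(c), for every $J$,
\[
\TV(f_*,f_*(\cdot-s))\le C(16^{-J}+q_J|s|).
\]
Take the least $J$ with $16^J\ge C'n^2T$, for a large constant $C'$. Then \eqref{eq:r} holds with $r=1/(C'n^2TZq_J)$, and $\log(1/r)\le Cn\sqrt T$.

Apply Theorem~\ref{th:sample} with the frequency $q_j$, where $j$ is the least index with $4^j\ge n$. By \eqref{eq:fstar}, $\rho^{-2}\le Cn^4$. Condition \eqref{eq:T} follows from $T\ge Cn^6\sqrt T$, which holds for a suitable $T=O(n^{12})$. With probability at least $1-1/n$, the sample determines $[B]_1$ to within $2^{-n}/3$. This reveals the sign, and we return $K=[\mp2^\ell v^\top~~0]$.

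\paragraph{Proof of (b)}
Let the experiment have length $T$ and input bound $U$. We may give it a polynomial range $X$ that is never reached on $\mathcal P$. Let $j_0$ be the least index with $q_{j_0}\ge n^4XT$, and put $Q=q_{j_0}$. Then $Q\le(n^4XT)^4$ is polynomially bounded. Let $J\ge j_0$ be the least index with $16^J\ge n^2T$. Then $J=O(\log n)$ and $\log q_J\le\poly(n)$.

Let $\theta^\pm$ be the two models in $\mathcal P$ with $E_1=0$ and $E_2=0$. Draw independent random keys $S_{j_0+1},\dots,S_J$. For $j_0\le j\le J$, let $\theta^\pm_j$ be the model with input matrix given by $B_\pm$ and
\[
\col(E_1,E_2)=\textstyle\sum_{j_0<i\le j}(M_i/q_i)S_i .
\]
This sum has norm at most $4n^2/Q^3\le1/2$, so $\theta_j^\pm\in\mathcal P$. Let $\pi_j^\pm$ be the probability, including over the keys, that the experiment returns $[K]_1<0$ on the plant $(\theta_j^\pm,g_j)$.

For $j>j_0$, apply Theorem~\ref{th:reduction} with the envelope $g_{j-1}$ and the nominal model $\theta_{j-1}^\pm$, whose keys the distinguisher draws itself. This is allowed since $M_jQ\le2q_{j-1}^2\le q_j$. As $\Lambda M_j/q_j\le C/Q^2$, the error \eqref{eq:error} is $O(n^{-3/2})$.

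Consider the distinguisher that picks $j\in\{j_0+1,\dots,J\}$ and runs this simulation. We need its advantage to be $o(1/\log n)$, and Assumption~\ref{as:lwe} implies this. Indeed, a block of pairs can be tested with $O(\log n)$-fold precision only by using several independent keys, so we argue as follows. Suppose that some choice of $j$ has advantage at least $c/\log n$ for infinitely many $n$. Replacing rows one at a time then gives a polynomial-size distinguisher for a single secret row with advantage at least $c/(n\log n)$. By the reduction from uniform to short secrets \cite[Lem.~2]{acps}, it also distinguishes LWE with a uniform secret from uniform pairs, with inverse-polynomial advantage. Adding $t^\top a_k$ to $b_k$, for a fresh uniform $t\in\Z_Q^N$, turns each new block of pairs with a fixed secret into an independent instance with a uniform secret, and it leaves uniform pairs uniform. Polynomially many repetitions on the first row of \eqref{eq:lwe} thus give advantage $1-o(1)$, contrary to Assumption~\ref{as:lwe}. Hence
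\[
\max_j|\pi_j^\pm-\pi_{j-1}^\pm|=o(1/\log n),
\]
and summing over $j$ gives $|\pi_J^\pm-\pi_{j_0}^\pm|=o(1)$.

The plants $(\theta^\pm,g_{j_0})$ differ only by $2^{1-\ell}$ in $[B]_1$. By Lemmas~\ref{lem:kernel}(c) and~\ref{lem:chain},
\[
|\pi_{j_0}^+-\pi_{j_0}^-|\le CQ\,2^{-\ell}U\sqrt T=o(1).
\]
By \eqref{eq:fstar} and Lemma~\ref{lem:chain}, replacing $g_J$ by $f_*$ changes any probability by at most $CnT16^{-J}=o(1)$.

The probabilities of $[K]_1<0$ on $(\theta_J^+,f_*)$ and $(\theta_J^-,f_*)$ therefore differ by $o(1)$. Stabilization requires this event in the first case and its complement in the second. The success probability, averaged over the sign and the keys, is thus at most $1/2+o(1)$, and the same bound holds for some model in $\mathcal P$.\qed

\end{document}
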